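# The additive approximation threshold for fixed-charge and set-up knapsack problems with a fixed number of constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

In a fixed-charge problem with $m$ linear constraints and bounded variables, linear programming gives a feasible solution whose cost exceeds the optimum by at most $m$ times the largest charge. This paper shows that the true threshold is $\lfloor m/2\rfloor$. For fixed $m$ and $\varepsilon>0$, a deterministic polynomial-time algorithm attains $\lfloor m/2\rfloor+\varepsilon$ times the largest charge. For $m\ge2$, any factor below $\lfloor m/2\rfloor$ is NP-hard. The same threshold governs the excess set-up weight in the $m$-constraint Bounded Set-up Knapsack Problem without set-up values, when an excess of $m$ ordinary copies is also allowed. For one constraint, with set-up values, a fully polynomial scheme comes within an $\varepsilon$ fraction of one copy and its set-up in both weight and value. Neither of these two errors can be removed unless P = NP.

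*Keywords:* Knapsack problems; Fixed-charge problems; Additive approximation; Computational complexity

## 1. Introduction

An instance of the Bounded Set-up Knapsack Problem (BSKP) consists of a capacity and $n$ item types. Each type has a weight and a value per copy, a bound on the number of copies, and a set-up weight and value that count once if the type is used. McLay and Jacobson [13] give pseudo-polynomial algorithms and a fully polynomial-time approximation scheme for BSKP. They call for methods that exploit the bounds and set-ups of large instances.

Since bounds are written in binary, the optimum can be exponentially larger than any set-up. A relative error guarantee may then permit every set-up decision to be wrong. This paper therefore asks how many set-ups a polynomial-time algorithm must waste.

The classical answer for $m$ constraints is at most $m$. Spread each set-up evenly over the copies of its type and solve the linear program. A basic solution uses at most $m$ types partially. This relaxation goes back to Balinski [2], and the vertex structure of fixed-charge problems to Hirsch and Dantzig [10]. The bound is an instance of the Shapley–Folkman estimates of Aubin and Ekeland [1] and Udell and Boyd [16]. It is tight relative to the relaxation, and no better general bound relative to the optimum appears to have been known.

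This paper determines the threshold for every fixed $m$.

- **Fixed-charge problems.** For fixed $\varepsilon>0$, an exactly feasible solution with error at most $\lfloor m/2\rfloor+\varepsilon$ times the largest charge can be found in polynomial time (Theorem 2). For $m\ge2$, any factor below $\lfloor m/2\rfloor$ is NP-hard (Theorem 4).
- **BSKP with $m$ constraints and no set-up values.** The optimal value can be attained while exceeding each capacity by at most $\lfloor m/2\rfloor+\varepsilon$ set-up weights and $m$ copy weights (Theorem 3). For $m\ge 2$, fewer than $\lfloor m/2\rfloor$ set-up weights is NP-hard, whatever constant replaces the $m$ copies (Theorem 4).
- **BSKP itself.** The errors in weight and value can both be made an $\varepsilon$ fraction of one copy with its set-up, in time polynomial in the input length and $1/\varepsilon$. Both errors are necessary unless P = NP (Theorem 5).

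In the first two results, the degree of the polynomial depends on $m$ and $\varepsilon$ and is very large.

Recent work on knapsack problems without set-ups gives faster approximation schemes [5] and faster exact algorithms [17]. Grobben et al. [9] study approximation for mixed-integer covering and packing with a fixed number of constraints. Buchem et al. [4] give additive schemes for load balancing.

The closest work is by Brinkop et al. [3]. They solve integer programs with a fixed number of constraints up to a violation of $\varepsilon$ times the largest coefficient. Their extension to arbitrary local choices can express set-ups, but its running time depends on the magnitude of the bounds. Theorem 4 shows that this additive guarantee cannot extend to set-ups with binary-encoded bounds once there are two constraints, unless P = NP.

The main algorithm searches over *pairs* of partial solutions until it finds two that disagree on suitable items. It then mixes them into two fractional solutions with nearly complementary fractional parts. A set-up wasted by one is almost fully used by the other, so one of them wastes at most half. The search is related to Selman's use of self-reducibility for P-selective sets [15]. The device of grouping similar columns and requiring integral group totals is taken from [3].

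Section 2 formulates the problems. Section 3 proves a splitting lemma, and Section 4 presents the main algorithm. Section 5 derives the thresholds. Section 6 gives the fully polynomial scheme for BSKP, and Section 7 lists open questions.

## 2. Problem formulation

All data are rational and encoded in binary. Let $[x>0]$ equal one if $x>0$ and zero otherwise, and let OPT denote the optimal value of the problem at hand.

The *Fixed-Charge Problem* with $m$ constraints ($m$-FCP) is

$$\min\ \sum_{i=1}^n \big(p_ix_i+f_i[x_i>0]\big)\quad\text{subject to}\quad \sum_{i=1}^n w_ix_i=t,\qquad 0\le x_i\le b_i. \tag{1}$$

Here $x$ is real, $w_i,t\in\mathbb Q^m$ and $f_i\ge0$. The entries of $w_i$ and the costs $p_i$ may have either sign. Inequalities can be modeled by slack variables with no charge. Let $f_{\max}=\max_i f_i$.

The problem $m$-BSKP has non-negative integer data and is given by

$$\max\ \sum_{i=1}^n\big(v_ix_i+u_i[x_i>0]\big)\tag{2}$$

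$$\text{subject to}\quad\sum_{i=1}^n\big(w_{ki}x_i+s_{ki}[x_i>0]\big)\le c_k,\quad k=1,\dots,m,\tag{3}$$

$$x_i\in\{0,1,\dots,b_i\},\quad i=1,\dots,n.\tag{4}$$

The left side of (3) is the *load* of row $k$. Let $S_k=\max_i s_{ki}$ and $W_k=\max_i w_{ki}$. BSKP is the case $m=1$ with positive copy weights.

Define the *deficiency* of $y\in[0,1]^n$ by

$$\operatorname{def}(y)=\sum_i\big(\lceil y_i\rceil-y_i\big).$$

When $y_i=x_i/b_i$, this is the number of set-ups that the linear relaxation fails to pay for.

Both threshold algorithms rest on the following *rounding problem*. Its input consists of

- a matrix $A$ with columns $a_i=(B_i,\gamma_i)$, where $B_i\in\mathbb Q^m$ and $|\gamma_i|\le1$, and
- a set $\Omega\subseteq\mathbb R^{m+1}$, given as a projection of a rational polyhedron.

A *solution* is a vector $z\in\{0,1\}^n$ with $Az\in\Omega$. An *$\varepsilon$-rounding* is a vector $y\in[0,1]^n$, together with a point $(p,\zeta)\in\Omega$, such that

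$$By=p,\qquad |\gamma\cdot y-\zeta|\le\varepsilon,\qquad \operatorname{def}(y)\le\lfloor m/2\rfloor+\varepsilon.\tag{5}$$

Two classical results are used in Sections 3 and 4.

**Steinitz lemma** [8]. Vectors in $\mathbb R^d$ with sum zero and maximum norm at most one can be ordered so that every partial sum has maximum norm at most $d$. The proof in [8] finds the order by linear programming.

**Kolmogorov–Rogozin inequality** [14], in a special case. Let $X_1,\dots,X_C$ be independent. Suppose each has two values at distance at least $\tau>0$, each taken with probability at least $q$. Then $\sum_j X_j$ falls in a given interval of length $\ell\ge\tau$ with probability at most $c_0\ell/(\tau\sqrt{qC})$, where $c_0$ is an absolute constant.

## 3. Proportional splitting

This section shows that any family of vectors has an almost integral part whose sum is *exactly* proportional to the total. The proportion is small, but bounded below independently of the family.

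**Lemma 1.** *Fix $d\ge1$ and a rational $\eta\in(0,1/2]$. There is $\theta_0>0$ with the following property. Given $g_1,\dots,g_n\in\mathbb Q^d$, one can find in polynomial time $\theta\in[\theta_0,\eta]$ and $x\in[0,1]^n$, with at most $d$ fractional coordinates, such that*

$$\sum_i x_ig_i=\theta\sum_i g_i,\qquad \sum_i\min\{x_i,1-x_i\}\le\eta .$$

**Proof.** Write $g(X)=\sum_{i\in X}g_i$. Assume that the vectors span $\mathbb R^d$. Otherwise work in their span and take the least $\theta_0$ over the possible dimensions, dimension zero being trivial. Change coordinates so that a basis of maximum absolute determinant among the $g_i$ becomes $e_1,\dots,e_d$. By Cramer's rule, every $g_i$ lies in $[-1,1]^d$.

Let $\|\cdot\|$ be the norm with unit ball $Z=\{\sum_i\mu_ig_i:|\mu_i|\le1\}$. The dual norm of a functional $\psi$ is $\sum_i|\psi(g_i)|$. An Auerbach basis provides functionals $\psi_1,\dots,\psi_d$ of dual norm one with $\|g\|\le\sum_j|\psi_j(g)|$ for all $g$. Hence $\sum_i\|g_i\|\le d$. Number the items by nonincreasing norm.

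Set $\sigma=\eta/(8d)$ and $N=\lceil 8d/\sigma+1\rceil^d$. For an integer $r\ge0$, set

$$\kappa(r)=\frac{\eta}{3N(r+d)},\qquad \rho(r)=\frac{\kappa(r)\sigma}{Nd^2},\qquad \Lambda(r)=d(N+1)\big(1+\lceil 2/\rho(r)+1\rceil^d\big).$$

Let $r_0=0$ and $r_{l+1}=r_l+\lceil 8d\Lambda(r_l)/\kappa(r_l)\rceil$, and put $\theta_0=\kappa(r_{8d})$. For some $l<8d$, the items $r_l<i\le r_{l+1}$ have total norm at most $1/8$. Fix this $l$, and evaluate $\kappa,\rho,\Lambda$ at $r_l$.

The *head* consists of the first $r_l$ items and the items $e_1,\dots,e_d$. The other items with index at most $r_{l+1}$ form the *middle*, and the rest form the *tail*. Each tail item has norm at most $d/r_{l+1}\le\kappa/(8\Lambda)$.

*Reserving items.* Divide $[-1,1]^d$ into cells of side $\rho$. Discard the tail items of every cell that contains fewer than $d(N+1)$ of them. Among the surviving tail vectors and the artificial vectors $\kappa e_1,\dots,\kappa e_d$, choose a basis $h_1,\dots,h_d$ of maximum absolute determinant. Let $|\cdot|$ be the maximum norm in this basis. All surviving tail vectors and all artificial vectors have $|\cdot|\le1$.

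For each $h_j$ that is not artificial, reserve $N+1$ tail items from its cell, using disjoint sets for different $j$. Call them the *copies* of $h_j$. Each copy $g_i$ satisfies

$$|g_i-h_j|\le d\rho/\kappa=\sigma/(Nd).\tag{6}$$

Let $h$ be the sum of the $h_j$ that are not artificial. Then $\|h\|\le\kappa/8$.

Let $X$ consist of the middle, discarded and reserved items, and let $U$ be its complement. At most $\Lambda$ items are discarded or reserved, so the norms in $X$ sum to at most $1/4$. Comparing support functions gives

$$\Big\{\sum_{i\in U}\mu_ig_i:|\mu_i|\le1\Big\}\supseteq\tfrac34Z.$$

The vector $\kappa g(X)-h$ has norm at most $3\kappa/8$. It is therefore a combination of the vectors of $U$ with coefficients of absolute value at most $\kappa/2$. Adding $\kappa g(U)$ gives numbers $\lambda_i\in[\kappa/2,3\kappa/2]$ with

$$\sum_{i\in U}\lambda_ig_i+h=\kappa\sum_i g_i.\tag{7}$$

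*Rounding the tail.* Let $w=\sum\lambda_ig_i$, summed over the tail items of $U$. Since $N\lambda_i\le1$, rounding a basic solution gives a set $V$ of these items with $|g(V)-Nw|\le d$. Order $V$ by applying the Steinitz lemma to its vectors minus their mean. Let $V_j$ consist of the first $\lfloor j|V|/N\rfloor$ items. Then

$$|g(V_j)-jw|\le 2d+1+d\le4d,\qquad j=0,\dots,N.$$

By the pigeonhole principle, there are $j<j'$ such that $|g(V_{j'}\setminus V_j)-\nu w|\le\sigma$, where $\nu=j'-j$.

Put $\theta=\nu\kappa\in[\theta_0,\eta]$. Set $x_i=\nu\lambda_i$ on the head. Set $x_i=1$ on $V_{j'}\setminus V_j$ and on $\nu$ copies of each basis vector that is not artificial. Set $x_i=0$ elsewhere. By (6) and (7),

$$\Big|\sum_i x_ig_i-\theta\sum_i g_i\Big|\le2\sigma.$$

*Removing the error.* If $h_j$ is not artificial, raising an unused copy moves the sum approximately along $h_j$, and lowering a used copy moves it approximately along $-h_j$. If $h_j=\kappa e_k$, changing the head item $e_k$ at rate $\pm\kappa$ moves the sum along $\pm h_j$.

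By (6), these $2d$ directions are within $1/(2d)$ of the vectors $\pm h_j$. A functional with coefficient vector $\psi$ in this basis is therefore at least $\|\psi\|_\infty-\|\psi\|_1/(2d)\ge\|\psi\|_1/(2d)$ on one of them. Thus their convex hull contains the $|\cdot|$-ball of radius $1/(2d)$. Moves with total coefficient at most $4d\sigma=\eta/2$ cancel the error and keep $x$ in $[0,1]^n$.

The resulting $x$ is within $\ell_1$-distance $\frac32N\kappa(r_l+d)+\eta/2=\eta$ of a binary vector $\bar x$. Distance from $\bar x$ is an affine function on the cube. Minimize it over the points of the cube with the same vector sum. An optimal vertex has at most $d$ fractional coordinates.

All steps use linear programming, sorting or the enumeration of $d$-element sets. □

## 4. Approximation algorithm

This section solves the rounding problem. Fix $m$ and a rational $\varepsilon\in(0,1)$. Set $d=3(m+1)$ and $\eta=\varepsilon/(3m+5)$, and take $\theta_0$ from Lemma 1. Let $C$ be a large integer depending only on $m$ and $\eta$, specified in Step 4 below. Finally, set

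$$P=\Big\lceil\frac{C+d}{\theta_0}\Big\rceil,\qquad L=C+d+2P,\qquad \delta=\frac{\theta_0}{2m(m+1)\big(C(m+3)+2\big)}.$$

The algorithm maintains two partial binary assignments $\pi'$ and $\pi''$ with a common domain. Items outside the domain are *free*. An item assigned different values by $\pi'$ and $\pi''$ is a *difference*. A partial assignment is *dead* if no solution extends it.

A selection rule determines which item is assigned next. It works in *phases*, each specified by a set $U$ of items and a vector in $\mathbb R^h$ for each item. A phase repeatedly selects the free item of $U$ whose vector is farthest, in Euclidean distance, from the span of the differences created in that phase. It ends when all free items of $U$ lie in this span. The differences created in a phase form its *layer*.

**Lemma 2.** *The vectors of a layer are linearly independent. The vector of any item of $U$ that is still free is a combination of them, with coefficients whose absolute values sum to less than $2^h$.*

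**Proof.** Each difference has positive distance from the span of the earlier ones. Apply Gram–Schmidt to the layer in order of creation. When the $l$th difference was selected, all later differences and all remaining free items were candidates. Their components along its Gram–Schmidt vector are therefore no larger in absolute value than its own. The coefficients thus satisfy $|\lambda_l|\le1+\sum_{l'>l}|\lambda_{l'}|$, which gives the bound. □

The first phase uses all items and the vectors $B_i$. Let $Q$ be its layer. For $p$ in the span of $\{B_q:q\in Q\}$, let $|(p,\zeta)|_Q$ be the largest absolute value among $\zeta$ and the coordinates of $p$ in this basis.

Partition the items that are free after the first phase into *classes*, using a grid of side $\delta$ in these coordinates. By Lemma 2, the number of classes is bounded in terms of $m$ and $\varepsilon$. If $\mu$ is supported on the classes and sums to zero on each, then

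$$|A\mu|_Q\le\delta\|\mu\|_1.\tag{8}$$

For each class in turn, the rule then runs $L$ phases on that class with the vectors $(B_i,1)$. After this it stops. The total number of differences is at most a constant $D=D(m,\varepsilon)$.

The search is described by Algorithm 1. A call either returns one of its arguments, certified to be dead, or halts the whole computation with an $\varepsilon$-rounding.

> **Algorithm 1** COMPARE$(\pi',\pi'')$
>
> 1. If the rule has stopped, apply Lemma 3 and return or halt accordingly. Otherwise let $i$ be the selected item.
> 2. Call COMPARE$(\pi'[i=1],\pi''[i=0])$ and COMPARE$(\pi'[i=0],\pi''[i=1])$.
> 3. If both calls return extensions of $\pi'$, return the first argument.
> 4. If both calls return extensions of $\pi''$, return the second argument.
> 5. Otherwise the two dead extensions give $i$ the same value. Assign $i$ the other value in both $\pi'$ and $\pi''$, and go to line 1.

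**Lemma 3.** *Suppose that the rule has stopped. In polynomial time, one can either certify that one of $\pi',\pi''$ is dead or find an $\varepsilon$-rounding.*

**Proof.** *Step 1: two approximate solutions.* Search for $y'\in[0,1]^n$ that extends $\pi'$, satisfies $Ay'\in\Omega$, and has an integral sum on every class. This takes polynomially many linear programs, one for each choice of the sums. If no such $y'$ exists, then $\pi'$ is dead.

Otherwise keep $Ay'$, the assigned coordinates and the class sums fixed, and move to a vertex. Suppose it has $f$ fractional coordinates, lying in $k$ classes. Then $2k\le f\le m+1+k$, so $k\le m+1$ and $f\le2(m+1)$. Round $y'$ to a binary vector $z'$ with the same class sums.

Treat $\pi''$ in the same way, obtaining $y''$ and $z''$. Call a class *active* if $y'$ or $y''$ has a fractional coordinate in it. There are at most $2(m+1)$ active classes. Define

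$$e=A(y'-z'+y''-z''),$$

and let $e_B$ consist of its first $m$ coordinates. By (8), $|e|_Q\le\eta$. Let $T=\{i:z'_i\ne z''_i\}$. This set contains every difference.

*Step 2: mixing.* An active class still has free items, so all its $L$ layers are nonempty. From its last $2P$ layers, choose $P$ items on which $z'$ is constant. These form the *pool* of the class.

Apply Lemma 1 to the items of $T\setminus Q$. The vector of item $i$ is $(z''_i-z'_i)a_i$, followed by one indicator coordinate for each pool, so the dimension is at most $d$. Extend the resulting $x$ by $x_i=\theta$ on $Q$ and $x_i=0$ outside $T$. Put $\hat y_i=z'_i+x_i(z''_i-z'_i)$. Then

$$A\hat y=(1-\theta)Az'+\theta Az''.\tag{9}$$

Let $R$ be the set of fractional coordinates of $\hat y$. Then $Q\subseteq R\subseteq T$ and $|R|\le m+d$. Moreover, $\hat y$ is within $\ell_1$-distance $(m+1)\eta$ of a binary vector.

On each pool, both $x$ and $1-x$ sum to at least $\theta_0P\ge C+d$. Hence $\hat y$ takes each of the values 0 and 1 at least $C$ times on each pool. Also, at least $C$ of the first $C+d$ layers of an active class avoid $R$.

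For each active class, form $C$ disjoint *groups*. A group consists of one such layer and two pool items, one with $\hat y_i=0$ and one with $\hat y_i=1$. Each group lies in $T\setminus R$ and has at most $m+3$ items.

Independently on every group, replace $\hat y$ by a uniformly random binary vector with the same number of ones. Call the result $\tilde y$. The number of outcomes is bounded by a constant, so the algorithm can try them all.

*Step 3: the first candidate.* By convexity, $\Omega$ contains

$$\omega^1=(1-\theta)Ay'+\theta Ay''\qquad\text{and}\qquad\omega^2=\theta Ay'+(1-\theta)Ay''.$$

By (8), (9) and the choice of $\delta$, every outcome satisfies

$$|\omega^1-A\tilde y|_Q\le2(m+1)\big(C(m+3)+1\big)\delta\le\theta_0/m.\tag{10}$$

Let $\omega^1_B$ consist of the first $m$ coordinates of $\omega^1$, and consider

$$\Pi=\{y\in[0,1]^n:\ By=\omega^1_B,\ \ y_i=\tilde y_i\text{ for }i\notin R\}.$$

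The coordinates of $\tilde y$ in $Q$ equal $\theta$ or $1-\theta$. By (10), changing each of them by at most $\theta_0/m$ gives a point of $\Pi$. Let $\bar y$ be the binary vector nearest to $\tilde y$, and let $y^1$ be a vertex of $\Pi$ nearest to $\bar y$ in the $\ell_1$-norm. Then

$$\|y^1-\bar y\|_1\le(m+2)\eta,\qquad \|y^1-\tilde y\|_1\le(2m+3)\eta.\tag{11}$$

There is a set $J\subseteq R$ that indexes a basis of the span of $\{B_i:i\in R\}$ and contains every fractional coordinate of $y^1$. The vector $e_B$ lies in this span. Let $\Delta$ be the vector supported on $J$ with $B\Delta=e_B$.

*Step 4: a good outcome exists.* The claim is that some outcome satisfies

$$|\Delta_j|\le\eta\min\{y^1_j,1-y^1_j\}\qquad\text{for all }j\in J.\tag{12}$$

Fix a possible basis $J$, an index $j\in J$, and binary values on $R\setminus J$. There are at most $m3^{m+d}$ such choices. Let $\psi$ be a linear functional on $\mathbb R^m$ that equals one on $B_j$ and zero on the other vectors of $J$. Then $\Delta_j=\psi(e_B)$ does not depend on the outcome. The $j$th coordinate of the corresponding basic solution is

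$$Y=\text{constant}-\sum_{\text{groups }G}X_G,\qquad X_G=\sum_{i\in G}\tilde y_i\,\psi(B_i).$$

If $\Delta_j=0$, this choice cannot violate (12). Suppose $\Delta_j\ne0$.

The vector $y'-z'+y''-z''$ is supported on free items of active classes. It sums to zero on every class and has $\ell_1$-norm at most $4(m+1)$. Some active class therefore has free items $f,f'$ with

$$|\psi(B_f-B_{f'})|\ge\frac{|\Delta_j|}{4(m+1)}.$$

Apply Lemma 2 to any layer of this class. It expresses $B_f-B_{f'}$ as a combination of the vectors $B_i$ of the layer. The coefficients sum to zero, because of the appended coordinate, and their absolute values sum to at most $2^{m+2}$. Thus the layer contains items $i,i'$ with

$$|\psi(B_i-B_{i'})|\ge\tau:=\frac{|\Delta_j|}{2^{m+4}(m+1)}.$$

Every group has both a zero and a one. The group containing this layer therefore has two outcomes that differ exactly by exchanging $i$ and $i'$. Each has probability at least $2^{-(m+3)}$.

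This holds for all $C$ groups of the class. Condition on the other groups and apply the Kolmogorov–Rogozin inequality. The probability that $Y$ is within $|\Delta_j|/\eta$ of 0 or 1 is at most $c(m)/(\eta\sqrt C)$, where $c(m)$ depends only on $m$.

Choose $C$ so that this probability is less than $1/(m3^{m+d})$. A union bound gives an outcome that avoids all these events. It satisfies (12), whichever vertex and basis are selected in Step 3.

*Step 5: the second candidate.* For such an outcome, put

$$y^2=z'+z''-y^1+\Delta .$$

Outside $T$, the vectors $z'$, $z''$ and $y^1$ agree. On $T$, the sum $z'+z''$ equals one. Thus $y^2$ is binary outside $J$, and by (12) it lies in $[0,1]^n$. Since $\omega^1+\omega^2=A(z'+z'')+e$,

$$Ay^2-\omega^2=(\omega^1-Ay^1)+A\Delta-e.$$

The first $m$ coordinates of $Ay^1-\omega^1$ and of $Ay^2-\omega^2$ vanish. By (10)–(12), their last coordinates have absolute value at most $(2m+4)\eta$ and $(3m+5)\eta=\varepsilon$, respectively. Finally, (11) and (12) give

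$$\operatorname{def}(y^1)\le|\{j\in J:\bar y_j=0\}|+(m+2)\eta,$$

$$\operatorname{def}(y^2)\le|\{j\in J:\bar y_j=1\}|+(2m+2)\eta .$$

The two cardinalities sum to $|J|\le m$, so one of them is at most $\lfloor m/2\rfloor$. The corresponding candidate satisfies (5). □

**Theorem 1.** *For fixed $m\ge1$ and $\varepsilon\in(0,1)$, a deterministic polynomial-time algorithm either finds an $\varepsilon$-rounding or correctly reports that the rounding problem has no solution.*

**Proof.** Call COMPARE on two empty assignments. By induction, every returned assignment is dead. Indeed, lines 3 and 4 exclude both values of an item, and line 5 does not change the set of solutions extending either argument. If the initial call returns, then there is no solution.

Each call makes at most $2n$ recursive calls, and each recursive call adds a difference. There are therefore at most $(2n+1)^D$ calls, each taking polynomial time apart from its recursive calls. □

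## 5. Application to fixed-charge and set-up knapsack problems

The bound $|\gamma_i|\le1$ in the rounding problem can be removed by fixing variables with large reduced costs. Consider the mixed-integer program

$$z^*=\min\{\gamma\cdot y+\gamma'\cdot\xi:\ By+B'\xi=t,\ y\in\{0,1\}^n,\ \xi\in\Xi\}.\tag{13}$$

It has $m$ equations, arbitrary rational data, and a rational polyhedron $\Xi$. Its linear relaxation is assumed to be bounded below.

**Lemma 4.** *Fix $m\ge1$ and $\varepsilon\in(0,1)$. There is a polynomial-time algorithm that, whenever (13) is feasible, finds a feasible point of its linear relaxation with*

$$\gamma\cdot y+\gamma'\cdot\xi+\operatorname{def}(y)\le z^*+\lfloor m/2\rfloor+\varepsilon .$$

**Proof.** Find an optimal point $(y^0,\xi^0)$ of the relaxation, of value $z^0$, such that $y^0$ has at most $m$ fractional coordinates. If $z^*\ge z^0+m$, this point suffices. Suppose $z^*<z^0+m$.

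Dualize the $m$ equations with optimal multipliers, and let $r_i$ be the resulting reduced cost of $y_i$. The Lagrangian agrees with the objective on feasible points. Every feasible point costs at least $z^0+\sum_i|r_i|\,|y_i-y_i^0|$. Hence one may fix $y_i=y_i^0$ whenever $|r_i|\ge m$.

Give each remaining item the column $(B_i,r_i/m)$. For a number $\hat z$, let $\Omega$ consist of the points $(p,\zeta)$ for which some $\xi\in\Xi$ satisfies the equations and makes the Lagrangian at most $\hat z$. Here the remaining items contribute $p$ to the equations and $m\zeta$ to the Lagrangian.

Apply Theorem 1 with accuracy $\varepsilon/(3m)$, for every $\hat z$ in a grid of spacing $\varepsilon/3$ covering $[z^0,z^0+m]$. Recover $\xi$ by linear programming. One grid point lies in $[z^*,z^*+\varepsilon/3]$, and its rounding satisfies the claim. Return the best point found, including $(y^0,\xi^0)$. □

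**Theorem 2.** *For fixed $m\ge1$ and $\varepsilon\in(0,1)$, a deterministic polynomial-time algorithm finds, for every feasible instance of $m$-FCP, a feasible solution of cost at most*

$$\mathrm{OPT}+(\lfloor m/2\rfloor+\varepsilon)f_{\max}.$$

**Proof.** If $f_{\max}=0$, the problem is a linear program. Otherwise scale the costs so that $f_{\max}=1$.

Once the set of variables allowed to be positive is fixed and their charges are paid, (1) is a linear program. Some optimal solution therefore has a set $I$ of at most $m$ variables strictly between their bounds. Enumerate $I$.

Pay the charges of $I$ and keep its variables continuous. For $i\notin I$, write $x_i=b_iy_i$ with $y_i$ binary, and assign $y_i$ the cost $p_ib_i+f_i$. Up to an additive constant, this is an instance of (13). For the correct $I$, its value including that constant is at most OPT. The true cost of a point of its relaxation exceeds the linear cost by at most $\operatorname{def}(y)$. Apply Lemma 4 and keep the best solution. □

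**Theorem 3.** *For fixed $m\ge1$ and $\varepsilon\in(0,1)$, a deterministic polynomial-time algorithm finds, for every instance of $m$-BSKP with all $u_i=0$, a vector satisfying (4) with value at least OPT and loads at most*

$$c_k+(\lfloor m/2\rfloor+\varepsilon)S_k+mW_k,\qquad k=1,\dots,m.\tag{14}$$

**Proof.** It suffices to find a real vector of value at least OPT that meets (14) without the term $mW_k$. Given such an $x$, maximize the value over the box $[\lfloor x\rfloor,\lceil x\rceil]$ while keeping the $m$ sums $\sum_iw_{ki}x_i$ fixed. Round an optimal vertex upward. This rounds at most $m$ coordinates and creates no new set-up.

If all $S_k$ vanish, linear programming gives the real vector. Otherwise assume $S_1>0$. As in Theorem 2, some feasible real vector of value at least OPT has a set $I$ of at most $m$ coordinates strictly between their bounds. Enumerate $I$, pay its set-up weights, and keep its variables continuous. Every other type receives a binary variable $y_i$, with weights $s_{ki}+b_iw_{ki}$ and value $b_iv_i$.

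For an integer target $\hat v$, minimize a real variable $\alpha$ subject to value at least $\hat v$ and linear loads at most $c_k+\alpha S_k$. With non-negative slack variables, these are $m+1$ equations. Use the first capacity equation to eliminate $\alpha$. The result has the form (13), up to an additive constant, and its relaxation is bounded below.

If $\hat v\le\mathrm{OPT}$ and $I$ is correct, the minimum is at most zero. Lemma 4 then gives $\alpha+\operatorname{def}(y)\le\lfloor m/2\rfloor+\varepsilon$. Set $x_i=b_iy_i$ for $i\notin I$. The true loads are at most $c_k+(\alpha+\operatorname{def}(y))S_k$, as required.

Call a target successful if some $I$ yields a vector with the required value and loads, which can be checked. Every target up to OPT is successful. Binary search finds a successful $\hat v$ for which $\hat v+1$ is unsuccessful, and then $\hat v\ge\mathrm{OPT}$. □

The next theorem shows that the coefficient $\lfloor m/2\rfloor$ cannot be reduced in either result.

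**Theorem 4.** *Fix $m\ge2$ and constants $0\le\alpha<\lfloor m/2\rfloor$ and $\beta\ge0$. Unless P = NP, no polynomial-time algorithm finds*

*(a) a feasible solution of cost at most $\mathrm{OPT}+\alpha f_{\max}$ for every feasible instance of $m$-FCP; or*

*(b) a vector satisfying (4) with value at least $\mathrm{OPT}-\beta\max_i v_i$ and loads at most $c_k+\alpha S_k+\beta W_k$ for every instance of $m$-BSKP with all $u_i=0$.*

**Proof.** Let $a_1,\dots,a_{2K}$ be positive integers with sum $2A$. It is NP-complete to decide whether $K$ of them sum to $A$ [6]. Let $h=\lfloor m/2\rfloor$. Both reductions use $h$ blocks, each with its own $2K$ items and its own two rows. If $m$ is odd, one row is repeated.

(a) In each block impose $\sum_i x_i=K$ and $\sum_i a_ix_i=A$, with $0\le x_i\le1$, $p_i=0$ and $f_i=1$. The point $x_i=1/2$ is feasible. A block costs at least $K$, with equality exactly when its vector is a partition. Thus $\mathrm{OPT}=hK$ for a yes instance, and $\mathrm{OPT}\ge hK+h$ for a no instance.

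(b) Let $a=1+2A$. Choose an integer $s>2\beta a/(h-\alpha)$, put $E=(hK+h)s+\beta a$, and choose an integer $b>4hEa$.

Item $i$ of a block has copy weights $1$ and $a_i$ in the two rows of that block, and zero in the other blocks. It has value $1+a_i$, bound $b$, and set-up weight $s$ in *every* row. The capacities of each block are $Kb+hKs$ and $Ab+hKs$.

For a yes instance, $\mathrm{OPT}\ge h(K+A)b$. Consider a vector with the stated guarantees, and suppose it uses $N$ types. For each of the $2h$ rows, let $p$ be the total copy weight minus $Kb$ or $Ab$, as appropriate. Then

$$p\le(hK-N+\alpha)s+\beta a\le E\quad\text{in every row},\qquad \sum_{\text{rows}}p\ge-\beta a.$$

It follows that $(N-hK-\alpha)s\le2\beta a$, so $N<hK+h$. It also follows that $|p|\le2hE$ in every row.

Some block therefore uses a set $S$ of at most $K$ types. Its first row forces $|S|=K$ and $\sum_{i\in S}(b-x_i)\le2hE$. Its second row then gives

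$$b\,\Big|\sum_{i\in S}a_i-A\Big|\le2hEa+2hE<b.$$

Hence the output reveals a partition. □

## 6. Fully polynomial scheme for BSKP

For one constraint the threshold is zero, and a separate algorithm gives a stronger result. It allows set-up values, removes the extra copy in (14) at the price of a small loss in value, and is polynomial in $1/\varepsilon$. It keeps one extreme state per rounded cell, following Ibarra and Kim [11], and works modulo a distinguished column, following Gomory [7].

Drop the row index. Let $M=\max_i(s_i+w_i)$ and $V=\max_i(u_i+v_i)$.

**Theorem 5.** *Given a BSKP instance and $\varepsilon\in(0,1)$, a deterministic algorithm finds a vector satisfying (4) with weight at most $c+\varepsilon M$ and value at least $\mathrm{OPT}-\varepsilon V$. Its running time is polynomial in the input length and $1/\varepsilon$.*

*Unless P = NP, no polynomial-time algorithm guarantees weight at most $c$ and value at least $\mathrm{OPT}-\beta V$, for any constant $\beta$. Likewise, none guarantees value at least OPT and weight less than $c+M/2$.*

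**Proof.** Assume that $V>0$ and that the copies do not all fit. Scale weights and values so that $M=V=1$. Let $w_i(x)$ and $v_i(x)$ be the weight and value of $x$ copies of type $i$, including the set-up when $x>0$. Let $w(x)$ and $v(x)$ be the totals for a vector $x$, and let $x^*$ be optimal.

*Losses.* Take the largest $\lambda\ge0$ for which some maximizer $x^+$ of $v(x)-\lambda w(x)$ over (4) has weight greater than $c$. At this $\lambda$, there is also a maximizer $x^-$ of weight at most $c$. Some type has a tie between two of the quantities $0,1,b_i$, so there are only $O(n)$ candidates for $\lambda$. Define

$$\varphi_i(x)=\frac{\lambda w_i(x)-v_i(x)-\min_{x'}\big(\lambda w_i(x')-v_i(x')\big)}{\max\{1,\lambda\}},\qquad \varphi=\sum_i\varphi_i .$$

Each $\varphi_i$ is non-negative, is affine on $\{1,\dots,b_i\}$, and satisfies $\varphi_i(1)\le\varphi_i(0)+1$.

Move from $x^-$ to $x^+$ one type at a time and one copy at a time. Every vector on the way has $\varphi\le1$, and one of them has weight in $(c-1,c]$. Comparing it with $x^*$ gives $\varphi(x^*)\le2$.

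Let $L_i=w_i(\cdot)$ if $\lambda\le1$, and $L_i=v_i(\cdot)$ otherwise. Let $\ell_i$ be its increment per copy after the first. Let $p_i$ be the least $x$ with $\varphi_i(x)\le2$, and put $e_i(x)=L_i(x)-L_i(p_i)$.

Choose $j$ to maximize $e_j(x_j^*)$, and call this maximum $E$. Let $\hat E$ be the least power of two that is at least $\max\{E,2\}$. The algorithm enumerates $\lambda$, $j$ and $\hat E$.

*Dynamic program.* Put $\delta=\varepsilon/(21n)$. For $i\ne j$, consider the quantities $x$ with $\varphi_i(x)\le2$ and $e_i(x)\le\hat E$. Give each the signature

$$\Big(\big\lfloor e_i(x)/(\delta\hat E)\big\rfloor,\ \big\lfloor(e_i(x)\bmod\ell_j)/\delta\big\rfloor,\ \big\lfloor\varphi_i(x)/\delta\big\rfloor\Big).$$

The second entry is zero if $\ell_j=0$. There are $O(\delta^{-3})$ signatures. The largest $x\ge1$ with a given signature solves an integer program in two variables, namely $x$ and the quotient modulo $\ell_j$. It can therefore be found in polynomial time [12]. The quantity $x=0$ is checked directly.

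A dynamic program over the types $i\ne j$ keeps, for each sum of signatures, a choice maximizing $\sum_{i\ne j}e_i(x_i)$. Complete every final choice with the largest $x_j$, if any, that keeps the weight at most $c+\varepsilon$. Return the completed vector of greatest value.

*Correctness.* Let $x'$ be the choice stored under the signature sum of $x^*$. On the types $i\ne j$, its loss exceeds that of $x^*$ by at most $n\delta$. Also,

$$H:=\sum_{i\ne j}\big(L_i(x_i')-L_i(x_i^*)\big)\in[0,n\delta\hat E].$$

If $E<2$, then $H\le2n\delta$; take $x_j'=x_j^*$. Otherwise $\ell_j>0$, and the second signature entry gives an integer $q$ with $|H-q\ell_j|\le n\delta$. If $q\le0$, then $H\le n\delta$; again take $x_j'=x_j^*$.

If $q>0$, take $x_j'=x_j^*-q$. To check this choice, put $k=x_j^*-\max\{p_j,1\}$. Then

$$k\ell_j\ge E-1\ge\hat E/4,\qquad q\ell_j\le n\delta(\hat E+1),$$

so $q/k\le6n\delta<1$. On the interval from $\max\{p_j,1\}$ to $x_j^*$, the function $\varphi_j$ is affine with values in $[0,3]$. The change in $x_j$ thus increases it by at most $18n\delta$.

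In every case, $\sum_iL_i$ changes by at most $2n\delta$ and $\varphi$ increases by at most $19n\delta$. By the definition of $\varphi$, the weight increases and the value decreases by at most $21n\delta=\varepsilon$. The algorithm's completion is at least as valuable as this one.

*Hardness.* Take a Partition instance [6] with integers $a_i\ge2$ and total $2A$. Set all $u_i=0$.

For the first claim, choose an integer $\kappa>\beta$. Set $v_i=w_i=1$, $s_i=b_i=\kappa a_i$ and $c=2\kappa A$, so that $V=1$. A feasible vector using the set $S$ of types has value at most $\kappa\big(A-|\sum_{i\in S}a_i-A|\big)$. A partition attains $\kappa A$. Hence error $\beta$ decides the instance.

For the second claim, set $s_i=w_i=1$, $b_i=a_i-1$, $v_i=a_i/(a_i-1)$ and $c=A$. The values can be scaled to integers. Since $M=2$, weight less than $c+M/2$ means feasibility. Before scaling, value is at most weight, with equality exactly when every type is empty or full. Value $A$ is therefore attainable exactly when a partition exists. □

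## 7. Conclusions

With a fixed number $m$ of constraints, the classical loss of $m$ set-ups can be reduced to $\lfloor m/2\rfloor+\varepsilon$ in polynomial time. For $m\ge2$, it cannot be reduced below $\lfloor m/2\rfloor$ unless P = NP. These statements hold for fixed-charge problems, and for set-up knapsack problems without set-up values when $m$ extra copies are allowed. BSKP itself can be approximated to within any fraction of one copy and its set-up, provided that both weight and value are relaxed.

Several questions remain for $m\ge2$. The exponent in Theorem 1 is far too large for computation, and it is open whether the running time can be made polynomial in $1/\varepsilon$. The case $\varepsilon=0$ is not decided here. It would also be useful to admit set-up values in Theorem 3 and to reduce the term $mW_k$ in (14).
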